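# A DIRECT PROOF OF JAY'S ESTIMATE FOR INEXACT SIMPLIFIED NEWTON ITERATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider simplified Newton iterations whose linear systems are solved to a relative tolerance less than one on the preconditioned residual. Jay bounded the distance between the inexact and the exact iterates when the iteration map is contractive on a set containing them and the increments decrease geometrically. We obtain this bound, with the same constants, by summing one chain of three inequalities. The proof streamlines the original one and rests on the same elementary facts. If the set also contains a solution, the same chain bounds the distance to it without any summation. A scalar example shows that Jay's bound can be attained at every step.

**Key words.** contraction, inexact simplified Newton methods, preconditioning, stopping test, telescoping sum

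**AMS subject classifications.** 65H10, 65F10, 65L06

## 1. Introduction.

The subject of this note is the main theorem of Jay [5, Theorem 4.4], which justifies solving the linear systems of the simplified Newton method only approximately, in particular within implicit Runge–Kutta methods. The proof in [5] is an induction that carries the final constants along. Its inductive step converts errors into residuals, solves an implicit inequality for the residual, and produces a recursion for the constants. Here we first express the stopping test in terms of distances. The theorem then follows from one line of inequalities and a telescoping sum, and its constants are substituted only at the end.

The tools are classical. Relative residual tests and norms weighted by the Jacobian are used by Dembo, Eisenstat, and Steihaug [2], and the particular norm below is Jay's. Error propagation for contractions goes back to Urabe [8] and Ostrowski [7], whose results were unified by Ortega and Rheinboldt [6]. Recent treatments unfold the same error recursion [1], [3, section 7]. Adding up transported local errors is the familiar "Lady Windermere's fan" [4]. No result from these works is assumed below.

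The extent of the simplification should be stated plainly. Jay's proof, the simplest earlier one that we know, is already short. Ours has less bookkeeping, but it uses the same two triangle inequalities, and we have not found a proof based on a different principle. The saving is larger when the goal is convergence to the solution, since the exact iterates and the accumulated constants can then be dropped altogether.

Section 2 fixes the assumptions and rewrites the stopping test. Section 3 contains the theorem and its proof. The next two sections are complements: section 4 treats convergence, and section 5 gives a case of equality.

## 2. The iteration and its stopping test.

Let $G$ map an open subset of $\mathbf R^n$ into $\mathbf R^n$ and be differentiable at $x_0$. Let $\|\cdot\|$ be any norm. Suppose that $G'(x_0)$ and the preconditioner $P$ are invertible, and put

$$\Phi(x):=x-G'(x_0)^{-1}G(x),\qquad \|v\|_*:=\|P^{-1}G'(x_0)v\|.$$

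The exact iterates are $x_{j+1}:=\Phi(x_j)$. The inexact iterates $\tilde x_j$ start at $\tilde x_0=x_0$ and have increments $\Delta\tilde x_j:=\tilde x_{j+1}-\tilde x_j$. We make two assumptions.

**A1.** There are a number $0\le\nu<1$ and a set $U$ containing the iterates such that $\|\Phi(x)-\Phi(y)\|_*\le\nu\|x-y\|_*$ for $x,y\in U$.

**A2.** For tolerances $0\le\eta_j<1$ the increments pass the test

$$\|P^{-1}(G'(x_0)\Delta\tilde x_j+G(\tilde x_j))\|\le\eta_j\|P^{-1}G(\tilde x_j)\|,\qquad j=0,1,2,\ldots. \tag{1}$$

These are the local contractivity assumption and condition (21) of [5]. We have spelled out two conventions that the proof in [5] uses tacitly: the iterates lie where $\Phi$ is contractive, and the tolerances are nonnegative.

By the definitions of $\Phi$ and $\|\cdot\|_*$, the norms on the left and on the right of (1) are, respectively,

$$\delta_j:=\|\tilde x_{j+1}-\Phi(\tilde x_j)\|_*,\qquad \rho_j:=\|\tilde x_j-\Phi(\tilde x_j)\|_*.$$

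Subtracting $\eta_j\delta_j$ from both sides and dividing by $1-\eta_j$ puts the test in the equivalent form

$$\delta_j\le b_j(\rho_j-\delta_j),\qquad b_j:=\frac{\eta_j}{1-\eta_j}. \tag{2}$$

In words, the remaining distance to the target $\Phi(\tilde x_j)$ is at most $b_j$ times the distance gained. The point of this form is that a step cannot gain more than its own length.

## 3. Distance between the inexact and the exact iterates.

Estimate (5) below is [5, Theorem 4.4]. We use the convention $0^0=1$.

THEOREM 3.1. *Under* A1 *and* A2, *for every $k\ge0$,*

$$\|\tilde x_k-x_k\|_*\le\sum_{j=0}^{k-1}\nu^{k-1-j}\,b_j\,\|\Delta\tilde x_j\|_*. \tag{3}$$

*Suppose also that, for some $0\le\tilde\nu<1$, some function $h$, and some coefficients $\alpha_j$,*

$$\|\Delta\tilde x_{j+1}\|_*\le\tilde\nu\|\Delta\tilde x_j\|_*,\qquad \eta_j=\alpha_j\tilde\nu h(\tilde\nu),\qquad j=0,1,2,\ldots. \tag{4}$$

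*Then, with $\kappa:=\nu/\tilde\nu$ and $\beta_j:=\alpha_j/(1-\alpha_j\tilde\nu h(\tilde\nu))$,*

$$\|\tilde x_k-x_k\|_*\le D_k\tilde\nu^kh(\tilde\nu)\|\Delta\tilde x_0\|_*,\qquad D_k:=\sum_{j=0}^{k-1}\beta_j\kappa^{k-1-j}. \tag{5}$$

*Proof.* Let $e_j:=\|\tilde x_j-x_j\|_*$. By A1, the point $x_{j+1}$ is within $\nu e_j$ of $\Phi(\tilde x_j)$. The triangle inequality, (2), and the triangle inequality again give

$$e_{j+1}-\nu e_j\;\le\;\delta_j\;\le\;b_j(\rho_j-\delta_j)\;\le\;b_j\|\Delta\tilde x_j\|_*. \tag{6}$$

Multiply by $\nu^{k-1-j}$ and sum over $0\le j<k$. The left side telescopes to $e_k-\nu^ke_0=e_k$, which proves (3). Inserting $\|\Delta\tilde x_j\|_*\le\tilde\nu^j\|\Delta\tilde x_0\|_*$ and $b_j=\beta_j\tilde\nu h(\tilde\nu)$ gives (5). □

REMARK 3.2.

1. For $\tilde\nu=0$ the quotient $\kappa$ is undefined, here as in [5]. All $b_j$ then vanish, so (3) gives (5) with its right side read as zero.

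2. The requirement that the iterates lie in $U$ can be secured at the start. Suppose that $\Phi$ contracts with factor $\nu$ on the closed $\|\cdot\|_*$-ball $U$ of radius $R$ about a zero $x^*$ of $G$, that (4) holds, and that
$$\|x_0-x^*\|_*+\frac{\|\Delta\tilde x_0\|_*}{1-\tilde\nu}\le R.$$
Since $\Phi$ fixes $x^*$, it maps $U$ into itself, so every $x_j$ lies in $U$. Adding the lengths of the increments shows that every $\tilde x_j$ does too.

3. For $k=1$, estimate (5) reads $\delta_0\le b_0\|\Delta\tilde x_0\|_*$. Thus what the last two inequalities of (6) establish is itself a case of the theorem.

## 4. Distance to the solution.

To deduce convergence from (5), one shows that $D_k\tilde\nu^k\to0$ and then adds an error bound for the exact iterates. This route is carried out for inexact fixed-point iterations in [5, section 4.3]. Both steps can be avoided by comparing $\tilde x_j$ with the solution directly. The result is an a posteriori bound of the classical type [6, 8], specialized to the test (1).

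COROLLARY 4.1. *Assume* A1 *and* A2, *and let $x^*\in U$ be a zero of $G$. Then*

$$\|\tilde x_{k+1}-x^*\|_*\le\frac{\nu+b_k}{1-\nu}\,\|\Delta\tilde x_k\|_*,\qquad k=0,1,2,\ldots. \tag{7}$$

*If moreover* (4) *holds and $b_k\tilde\nu^k\|\Delta\tilde x_0\|_*\to0$, then $\tilde x_k\to x^*$.*

*Proof.* The only properties of $x_j$ used in (6) are $x_j\in U$ and $x_{j+1}=\Phi(x_j)$. The constant sequence $x^*$ has both. Therefore

$$\|\tilde x_{k+1}-x^*\|_*\le\nu\|\tilde x_k-x^*\|_*+b_k\|\Delta\tilde x_k\|_*\le\nu\|\tilde x_{k+1}-x^*\|_*+(\nu+b_k)\|\Delta\tilde x_k\|_*.$$

This is (7). The last assertion follows from $\|\Delta\tilde x_k\|_*\le\tilde\nu^k\|\Delta\tilde x_0\|_*$. □

REMARK 4.2. The right side of (5) at index $k+1$ is a sum of nonnegative terms, one of which is $b_k\tilde\nu^k\|\Delta\tilde x_0\|_*$. Hence the corollary gives convergence whenever the bound (5) tends to zero.

It can also give a better rate. Under (4) with a constant tolerance in $(0,1)$, estimate (7) yields an error $O(\tilde\nu^k)$ for every $\nu<1$. For $\Delta\tilde x_0\ne0$, the bound (5) is then of order $k\tilde\nu^k$ if $\nu=\tilde\nu$, and of order $\nu^k$ if $\nu>\tilde\nu$.

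## 5. An example with equality.

We show that, for any $0<\nu<\tilde\nu<1$ and suitable tolerances, nothing is lost in the proof of Theorem 3.1.

Let $\varphi:\mathbf R\to[0,\nu]$ be continuous, with $\varphi=\nu$ on $(-\infty,\tilde\nu]$ and $\varphi(1)=0$. Take the absolute value as norm, and set

$$G(x):=x-\int_0^x\varphi(t)\,dt,\qquad x_0:=1,\qquad P:=1,\qquad \tilde x_j:=\tilde\nu^j.$$

Since $G'(1)=1$, we have $\|\cdot\|_*=|\cdot|$ and $\Phi(x)=\int_0^x\varphi(t)\,dt$. So A1 holds with $U=\mathbf R$. The map $\Phi$ is nondecreasing and $\Phi(x)\le\nu x$ for $x\ge0$. It follows inductively that

$$x_{j+1}\le\Phi(\tilde x_j)<\tilde x_{j+1}<\tilde x_j. \tag{8}$$

Hence $\eta_j:=\delta_j/\rho_j$ lies in $(0,1)$. With $h:=1$ and $\alpha_j:=\eta_j/\tilde\nu$, conditions (1), (2), and (4) hold with equality.

Next, $\Phi(\tilde x_j)-\Phi(x_j)=\nu e_j$ for every $j$. For $j=0$ both sides vanish, and for $j\ge1$ both points lie in $(-\infty,\tilde\nu]$. The ordering (8) now gives

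$$e_{j+1}=\delta_j+\nu e_j,\qquad \rho_j-\delta_j=|\Delta\tilde x_j|.$$

Thus all of (6) holds with equality, and so do (3) and (5) for every $k$.

## 6. Conclusion.

When the simplified Newton map is contractive on a set containing the iterates and the tolerances lie in $[0,1)$, the residual test yields the chain (6). For geometrically decreasing increments, its weighted sum gives Jay's estimate with the original constants. Applied once at a solution in that set, it gives convergence whenever that estimate does.

## REFERENCES

[1] P. Birken, *Termination criteria for inexact fixed point schemes*, arXiv:1309.7766, 2014.

[2] R. S. Dembo, S. C. Eisenstat, and T. Steihaug, *Inexact Newton methods*, SIAM J. Numer. Anal., 19 (1982), pp. 400–408.

[3] C. Gokavarapu, S. Ch, D. V. N. S. Sriram Murthy, and R. Muthu, *Quantitative fixed-point theorems with verifiable hypotheses: Rates and stability*, arXiv:2602.07093, 2026.

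[4] E. Hairer, S. P. Nørsett, and G. Wanner, *Solving Ordinary Differential Equations* I. *Nonstiff Problems*, 2nd ed., Springer-Verlag, Berlin, 1993.

[5] L. O. Jay, *Inexact simplified Newton iterations for implicit Runge–Kutta methods*, SIAM J. Numer. Anal., 38 (2000), pp. 1369–1388.

[6] J. M. Ortega and W. C. Rheinboldt, *On a Class of Approximate Iterative Processes*, Tech. Rep. TR-66-31, Computer Science Center, University of Maryland, College Park, 1966.

[7] A. M. Ostrowski, *The round-off stability of iterations*, Z. Angew. Math. Mech., 47 (1967), pp. 77–81.

[8] M. Urabe, *Convergence of numerical iteration in solution of equations*, J. Sci. Hiroshima Univ. Ser. A, 19 (1956), pp. 479–489.
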